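\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\T}{\mathbb T}\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}\newcommand{\D}{\mathcal D}\newcommand{\V}{\mathcal V}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}\newcommand{\risk}{\mathcal L}
\newcommand{\Ua}{\mathsf U_a}\newcommand{\eps}{\varepsilon}
\newcommand{\gev}{\mathsf S^{\rm gev}(\sigma)}\newcommand{\fin}{\mathsf S^{\rm fin}(\alpha)}
\newcommand{\bs}{\mathbf s}\newcommand{\bb}{\mathbf b}

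\title{From Sample Complexity to Computational Complexity:\\ A Sharp Threshold for Learning Dissipative Evolution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much computation is needed to learn the time-$T$ solution operator of an unknown dissipative evolution equation on $\T^d$, with inputs drawn from an arbitrary distribution on an $H^a$ ball. The answer is governed by the Gevrey order $\sigma$ of the nonlinearity and the critical value $\sigma_*=a/d+1/2$. For $\sigma<\sigma_*$, an explicit kernel method runs in polynomial time, outputs a Fourier neural operator, and has optimal squared error $O(1/M)$ from $M$ noiseless samples. This covers the two-dimensional Navier--Stokes, Allen--Cahn, and Cahn--Hilliard equations. For $\sigma>\sigma_*$, the same method reaches accuracy $\eps$ at cost $\exp((\log\eps^{-1})^{\sigma/\sigma_*+o(1)})$, and for systems of at least four equations this exponent is optimal. The lower bound is unconditional for statistical query algorithms. For noisy data it holds for all algorithms, assuming that learning parity with noise is nearly exponentially hard. For nonlinearities with $\alpha$ bounded derivatives, the corresponding cost is $\exp(\eps^{-1/(\sigma_*\alpha+O(1))})$. The hard equations admit stable and accurate spectral discretizations, so their sample complexity is polynomial.
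\end{abstract}

\section{Introduction}
Operator learning replaces a numerical solver by a surrogate fitted to input--output pairs. To be useful, the surrogate must be obtainable from a moderate amount of data and with a moderate amount of computation. Chandramoorthy, Sanz-Alonso, and Waniorek \cite{CSW} addressed the first requirement for the solution operators $u_0\mapsto u(T)$ of dissipative equations
\[
\frac{du}{dt}+\A u+\D_s g(u)=f\qquad\text{on }\T^d,
\]
in which the Fourier multiplier $\A$, the differential operator $\D_s$, the nonlinearity $g$, and the forcing $f$ are all unknown. They proved that Fourier neural operators (FNOs) need only polynomially many samples if the equation has a stable and accurate spectral discretization, whether $g$ is polynomial or merely smooth. Their estimator is a global minimizer of a nonconvex empirical risk. This leaves open whether it, or any comparably accurate estimator, can be computed efficiently.

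This paper determines the computational cost. Let the inputs lie in a ball of $H^a$, $a>d/2$, and let $g$ have Gevrey order $\sigma\ge1$, so that its $m$th derivatives grow at most like $C^m(m!)^\sigma$. Let $Q(\eps)$ be the least cost of any algorithm that learns all such operators to accuracy $\eps$. Our main result is that
\begin{equation}\label{eq:law}
\log Q(\eps)=\bigl(\log\eps^{-1}\bigr)^{\max\{1,\,\sigma/\sigma_*\}+o(1)},\qquad \sigma_*:=\frac ad+\frac12,
\end{equation}
and that $Q(\eps)$ is polynomial in $\eps^{-1}$ when $\sigma<\sigma_*$. The upper bound is attained by a single algorithm that does not know $\sigma$. The lower bound concerns systems with at least four components and noisy labels, and assumes the hardness of learning parity with noise (LPN). In the statistical query model, \eqref{eq:law} holds without any hardness assumption. Since $a>d/2$ is equivalent to $\sigma_*>1$, analytic nonlinearities are always tractable, while $C^\infty$ nonlinearities need not be.

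The value of $\sigma_*$ has a simple explanation. An input in the $H^a$ ball can store $n$ bits in $n$ Fourier modes, with amplitude $n^{-\sigma_*}$ each. To compute a parity of these bits, the nonlinearity must oscillate at frequency $n^{\sigma_*}$, and the Gevrey bound limits such an oscillation to amplitude about $\exp(-n^{\sigma_*/\sigma})$. Learning the parity costs about $2^n$, which is superpolynomial in the reciprocal amplitude exactly when $\sigma>\sigma_*$. We construct dissipative equations that carry out this computation. We then prove that no equation in the class is essentially harder, by approximating every solution operator in one fixed reproducing kernel Hilbert space (RKHS).

\subsection{Related Works}
\paragraph{Guarantees for Evolution Equations}
FNOs were introduced in \cite{Li} and shown to emulate spectral methods in \cite{KLM}. Besides \cite{CSW}, recent results for parabolic equations include generalization bounds for empirical risk minimization over Picard iterations \cite{TS} and upper and lower bounds on parameter counts \cite{Sch}. These works do not bound the cost of training. The lower bounds of \cite{KLMh} concern the number of samples needed for generic finitely smooth operators. Statistical and computational limits for linear operators are studied in \cite{CS}.

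\paragraph{Holomorphic and Gevrey Operators}
Holomorphic operators can be learned at algebraic rates; see \cite{HWZ} for minimax rates, \cite{ABDM} for algorithms, and \cite{AHRS} for kernel methods. Some efficient method is therefore to be expected for analytic $g$. Our upper bound holds for every input distribution and every $a>d/2$, and it extends to the exact threshold. Gevrey regularity of implicitly defined maps is established in \cite{HSS}, and Lemma~\ref{lem:gevrey} is a result of that type. Our kernel adapts the anchored decompositions and the product and order dependent weights of quasi-Monte Carlo theory \cite{KSWW,KSS} from a cube to an ellipsoid. The analysis of gradient descent follows \cite{CLW}.

\paragraph{Computational Learning Theory}
The closest results in spirit concern finite-dimensional models. Kernel algorithms whose cost depends on the smoothness of the activation are paired with hardness results in \cite{SSS,ZLJ}, and periodic neurons are shown to be hard to learn in \cite{SZB}. We use the statistical query argument for parities \cite{Kearns,BFJKMR} and the idea of converting Bernoulli data into Gaussian data \cite{MW,BBH}.

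\subsection{Main Contributions and Outline}
Section~\ref{sec:setting} introduces the operator classes, the cost model, and the algorithm. Proofs are collected in the appendices.
\begin{itemize}
\item \textbf{Polynomial-time learning below the threshold.} For $\sigma<\sigma_*$, the whole operator class is bounded in an explicit RKHS (Theorem~\ref{thm:subapprox}) and can be learned in polynomial time (Theorem~\ref{thm:sublearn}).
\item \textbf{Classical dissipative PDEs.} Corollary~\ref{cor:examples} applies this to all four examples of \cite{CSW}.
\item \textbf{The cost above the threshold.} Theorems~\ref{thm:cost} and~\ref{thm:sq} give upper and lower bounds with matching exponents for $\sigma\ge\sigma_*$. For nonlinearities with $\alpha$ derivatives, they identify the exponent to leading order in $\alpha$.
\end{itemize}

\section{Operator Classes and the Learning Algorithm}\label{sec:setting}
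\subsection{Class of Operators}
We give $\T^d=\R^d/2\pi\mathbb Z^d$ its normalized measure, write $\|\cdot\|$ for the $L^2$ norm, and set $\langle k\rangle=(1+|k|^2)^{1/2}$. For $a>d/2$, the input set is
\[
\Ua=\Bigl\{u:\T^d\to\R^{d_*}\ \Big|\ \|u\|_{H^a}^2=\sum_k\langle k\rangle^{2a}|\hat u(k)|^2\le U^2\Bigr\}.
\]
We consider the operator $\cS:u_0\mapsto u(T)$ defined by the mild solution of
\begin{equation}\label{eq:pde}
\frac{du}{dt}+\A u+\cP\D_s g(u)=\cP f,\qquad u(0)=\cP u_0,
\end{equation}
where $g:\R^{d_*}\to\R^{\tilde d}$ acts pointwise. Fix $\beta\ge d$, an integer $0\le s\le\beta/2$, $c\in(0,1)$, and $C_{\D},C_{\mathcal G},F>0$.

\begin{condition}\label{cond}\leavevmode
\begin{enumerate}[label=(\Roman*)]
\item $\A$ and $\cP$ are Fourier multipliers that preserve real functions and have commuting Hermitian symbols. Each $\hat\cP(k)$ is an orthogonal projection, and $c|k|^\beta I\preceq\hat\A(k)\preceq|k|^\beta I$.
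\item $\D_s$ is a differential operator of order at most $s$ with constant coefficients bounded by $C_\D$, and $\|f\|_{L^\infty}\le F$.
\end{enumerate}
\end{condition}

These are the equations of \cite{CSW}, restricted to $\beta\ge d$, as is the case in all their examples. We do not assume that a numerical scheme converges. Let $\|D^mg\|_\infty$ be the supremum of the norm of the $m$-linear map $D^mg$. For $\sigma\ge1$ and integers $\alpha\ge3$, define
\begin{align*}
\gev&:=\bigl\{\cS:\ \text{Condition~\ref{cond} holds and }\|D^mg\|_\infty\le C_{\mathcal G}^{m+1}(m!)^\sigma\text{ for all }m\ge0\bigr\},\\
\fin&:=\bigl\{\cS:\ \text{Condition~\ref{cond} holds and }\|D^mg\|_\infty\le C_{\mathcal G}\text{ for }0\le m\le\alpha\bigr\}.
\end{align*}
Polynomial nonlinearities are treated in Section~\ref{ssec:examples}. The letters $r,r'$ denote positive constants that may change from line to line. They depend only on the parameters of the class, the noise level, and fixed auxiliary exponents.

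\subsection{Data and Computational Cost}
Let $(e_j)_{j\ge1}$ be the real orthonormal trigonometric basis of $L^2(\T^d,\R^{d_*})$, ordered by the size of the frequency $k_j$, so that $\langle k_j\rangle\asymp j^{1/d}$. Let $\Pi_D$ be the projection onto the first $D$ basis functions. The training data are independent pairs
\[
u^{(m)}\sim\mu,\qquad Y^{(m)}=\cS(u^{(m)})+\nu\xi^{(m)},\qquad \xi^{(m)}=\sum_j j^{-1}\xi_j^{(m)}e_j,\qquad 1\le m\le M.
\]
Here $\mu$ is any probability measure on $\Ua$, the $\xi_j^{(m)}$ are standard normal and independent of each other and of the inputs, and $\nu\ge0$ is fixed. The risk of a predictor is $\risk(\hat\cS,\cS)=\E_{u\sim\mu}\|\hat\cS(u)-\cS(u)\|^2$.

A \emph{learner of cost $Q$} is a randomized Boolean circuit with at most $Q$ gates. It has access to at most $Q$ training pairs and one test input $u$, and returns a prediction $\hat\cS(u)$. Every function is represented by its first $Q$ coefficients, rounded to $Q$ binary digits on either side of the point. The cost thus includes both training and evaluation, and no architecture is prescribed. For a class $\mathsf S$, let $Q(\eps,\mathsf S)$ be the least cost of a learner with $\E\,\risk(\hat\cS,\cS)\le\eps^2$ for all $\cS\in\mathsf S$ and all $\mu$.

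\subsection{A Kernel Method}
For $D\in\mathbb N$, the coordinates $z_j(u)=U^{-1}\langle k_j\rangle^a\langle u,e_j\rangle$, $j\le D$, identify $\Pi_D\Ua$ with the unit ball of $\R^D$. For $t,t'\in\R$, let $t\sqcap t'=\min\{|t|,|t'|\}$ if $tt'>0$, and $t\sqcap t'=0$ otherwise. Define
\begin{equation}\label{eq:kernel}
K(z,z')=\frac12\sum_{I\subseteq\{1,\dots,D\}}\frac{|I|!}{5^{|I|}}\prod_{j\in I}K_j(z_j,z_j'),\qquad K_j(t,t')=(t\sqcap t')^2+\frac{t\sqcap t'}{j}.
\end{equation}
This kernel is positive semidefinite (Appendix~\ref{app:kernel}). It can be evaluated in $O(D^2)$ operations as $K=\frac12\sum_{n=0}^DE_{n,D}$, where
\begin{equation}\label{eq:recursion}
E_{0,j}=1,\qquad E_{n,0}=0,\qquad E_{n,j}=E_{n,j-1}+\tfrac n5K_j(z_j,z_j')E_{n-1,j-1}\quad(n\ge1).
\end{equation}
For an operator $\tilde\cS:\Ua\to L^2$, let $\|\tilde\cS\|_K$ be the supremum over $D$ of the norm of $\tilde\cS|_{\Pi_D\Ua}$ in the $L^2$-valued RKHS of $K$.

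The algorithm is one pass of averaged stochastic gradient descent. Set $D=M$, $\eta=1/\lceil3+\nu\sqrt M\rceil$, $\hat\cS_0=0$, and
\begin{equation}\label{eq:sgd}
q_m=\eta\bigl(\Pi_MY^{(m)}-\hat\cS_{m-1}(u^{(m)})\bigr),\quad \hat\cS_m=\hat\cS_{m-1}+K\bigl(z(\cdot),z(u^{(m)})\bigr)q_m,\quad \hat\cS=\frac1M\sum_{m=0}^{M-1}\hat\cS_m.
\end{equation}
It takes $O(M^4)$ arithmetic operations and uses no information about the equation.

\begin{proposition}[Oracle Inequality]\label{prop:oracle}
Let $\cS$ belong to $\gev$ or $\fin$. Suppose that $\|\tilde\cS\|_K\le B$ and $\sup_{\Ua}\|\cS-\tilde\cS\|\le\delta$. Then, for every $\mu$ and $M\ge2$,
\[
\E\,\risk(\hat\cS,\cS)\le r\bigl[(1+B^2)(M^{-1}+\nu M^{-1/2})+\delta^2\bigr].
\]
The same bound holds for a finite-precision version of \eqref{eq:sgd} of cost at most $M^r$. It also holds for an explicit ReLU FNO, in the architecture of \cite[Section 2]{CSW}, with depth, width, and Fourier cutoff at most $M^r$, in which only the last Fourier multiplier depends on the labels.
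\end{proposition}

\section{Dissipative Models with Subcritical Nonlinearity}\label{sec:sub}
\subsection{Approximation Bound}
Below the threshold, the solution operators themselves lie in the RKHS.

\begin{theorem}[Approximation Bound]\label{thm:subapprox}
If $1\le\sigma<\sigma_*$, then $\|\cS\|_K\le r$ for all $\cS\in\gev$.
\end{theorem}

The norm $\|\cS\|_K$ involves only derivatives of $\cS$ in distinct coordinates. Those of order $n$ grow like $(n!)^\sigma$. Summing over sets of $n$ distinct coordinates gains almost $(n!)^{-a/d}$, and the weights $|I|!$ in \eqref{eq:kernel} gain a further $(n!)^{-1/2}$. These large weights leave the kernel bounded because the inputs lie in an ellipsoid. The proof is in Appendix~\ref{app:sub}.

\subsection{Learning Bound}
Taking $\tilde\cS=\cS$ in Proposition~\ref{prop:oracle} gives our first main result.

\begin{theorem}[Learning Bound]\label{thm:sublearn}
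Let $1\le\sigma<\sigma_*$. For every $\cS\in\gev$ and every $\mu$, the estimator \eqref{eq:sgd} and its FNO version satisfy
\begin{equation}\label{eq:rate}
\E\,\risk(\hat\cS,\cS)\le r\bigl(M^{-1}+\nu M^{-1/2}\bigr).
\end{equation}
In particular, $Q(\eps,\gev)\le\eps^{-r}$ for $0<\eps<1/2$.
\end{theorem}

\begin{remark}\label{rem:twopoint}
No estimator has worst-case risk $o(1/M)$. Take $g=f=0$, $\cP=I$, and $\A=(-\Delta)^{\beta/2}$ or $c(-\Delta)^{\beta/2}$. Let $\mu$ put mass $1/(2M)$ on a fixed nonconstant Fourier mode and the rest on $0$. With probability at least $1/2$ all inputs vanish, and the data then do not distinguish the two equations. Hence $Q(\eps,\gev)\ge\eps^{-2}/r$ for small $\eps$ and every $\sigma$.
\end{remark}

\subsection{Examples: Polynomial-Time Learning of Dissipative PDEs}\label{ssec:examples}
\begin{corollary}[Analytic Nonlinearities]\label{cor:examples}
Assume Condition~\ref{cond}. Let $g$ be real analytic on an open set $O\subseteq\R^{d_*}$, and suppose that the solutions starting in $\operatorname{supp}\mu$ take values in a fixed compact subset of $O$ up to time $T$. Then \eqref{eq:rate} holds, with $r$ depending also on $g$ and the compact set. In particular, it holds for the Navier--Stokes, Allen--Cahn, and Cahn--Hilliard equations on $\T^2$, for every $a>1$ and every $\mu$ on $\Ua$.
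\end{corollary}

For these three equations and $\nu=0$, the bounds in \cite{CSW} are $M^{-1/8}$, $M^{-1/7}$, and $M^{-1/7}$. They hold with high probability for a global empirical risk minimizer. The corollary gives expected risk $O(M^{-1})$ in polynomial time. It also applies to the Cahn--Hilliard equation with logarithmic potential in the setting of \cite[Section 4.4]{CSW}. There the inputs are bounded in $H^5$ and bounded away from $\pm1$, and the solutions remain bounded away from $\pm1$ by \cite[Corollary 1.1]{LT}.

\section{Dissipative Models with Supercritical Nonlinearity}\label{sec:super}
Throughout this section, $\alpha$ is an integer with $\alpha>2+1/(\sigma_*-1)$, and $\alpha_0:=4(a+\beta+d)$.

\subsection{Approximation Bound}
\begin{theorem}[Approximation Bound]\label{thm:superapprox}
For every $\cS$ in one of the classes below and every small $\delta>0$, there is an operator $\tilde\cS$ with $\sup_{\Ua}\|\cS-\tilde\cS\|\le\delta$ and
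\[
\log\|\tilde\cS\|_K\le\begin{cases}(\log\delta^{-1})^{\sigma/\sigma_*+o(1)},&\cS\in\gev,\ \sigma\ge\sigma_*,\\[2pt] \delta^{-1/(\sigma_*\alpha)-o(1)},&\cS\in\fin.\end{cases}
\]
The terms $o(1)$ tend to zero with $\delta$, uniformly over the class.
\end{theorem}

The proof, in Appendix~\ref{app:superapprox}, splits $g$ into frequency bands and expands the solution in the higher bands. The truncated expansion is holomorphic in the input on a wide strip, where its growth can be controlled.

\subsection{Learning Bounds}
An LPN sample with secret $\bs\in\{0,1\}^n$ is a pair $(\bb,y)$, where $\bb$ is uniform on $\{0,1\}^n$ and $y$ is $(-1)^{\bs\cdot\bb}$ with its sign flipped independently with probability $1/4$. The best known algorithms recover $\bs$ in time $2^{O(n/\log n)}$ \cite{BKW}.

\begin{assumption}[Hardness of LPN]\label{ass:lpn}
For every $\theta<1$ and all large $n$, no randomized circuit of size $2^{n^\theta}$ recovers every $\bs$ with probability $2/3$ from independent LPN samples.
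\end{assumption}

\begin{theorem}[Cost of Learning]\label{thm:cost}
Let $\sigma\ge\sigma_*$. As $\eps\to0$,
\begin{equation}\label{eq:upper}
\log Q(\eps,\gev)\le(\log\eps^{-1})^{\sigma/\sigma_*+o(1)},\qquad\log Q(\eps,\fin)\le\eps^{-1/(\sigma_*\alpha)-o(1)},
\end{equation}
and both bounds are attained by \eqref{eq:sgd}. If $d_*\ge4$, $\nu>0$, and Assumption~\ref{ass:lpn} holds, then
\begin{equation}\label{eq:lower}
\log Q(\eps,\gev)\ge(\log\eps^{-1})^{\sigma/\sigma_*-o(1)},\qquad\log Q(\eps,\fin)\ge\eps^{-1/(\sigma_*\alpha+\alpha_0)}.
\end{equation}
\end{theorem}

Together with Theorem~\ref{thm:sublearn} and Remark~\ref{rem:twopoint}, this proves \eqref{eq:law}. In particular, under the hypotheses of \eqref{eq:lower} and for $\sigma>\sigma_*$, no polynomial-time method attains any algebraic rate in $M$ uniformly over $\gev$.

The hardness assumption can be removed for algorithms that use the labels only through averages. A \emph{statistical query learner of cost $Q$} knows $\mu$ and has unlimited computing power. It adaptively chooses $Q$ measurable functions $h(u,\Pi_QY)\in[-1,1]$ and receives their expectations with arbitrary errors of size at most $1/Q$. When $\nu=0$, we require $h$ to be $Q$-Lipschitz in the label. This is the usual model for training with inexact population gradients; note that gradients of the squared loss are affine in the label.

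\begin{theorem}[Statistical Query Cost]\label{thm:sq}
Let $d_*\ge4$, $\nu\ge0$, and define $Q(\eps,\cdot)$ using statistical query learners. Then $Q(\eps,\gev)\le\eps^{-r}$ for $\sigma<\sigma_*$, and \eqref{eq:upper} and \eqref{eq:lower} hold for $\sigma\ge\sigma_*$, without Assumption~\ref{ass:lpn}.
\end{theorem}

\subsection{Example: A Dissipative System That Computes Parities}
Both lower bounds rest on the following family.

\begin{proposition}[Hard Instances]\label{prop:hard}
Let $d_*\ge4$, and let $\mathsf S$ be $\gev$ with $\sigma>\sigma_*$, or $\fin$. For all large $n$ there are operators $\cS_\bs\in\mathsf S$ and distinct inputs $u_\bb\in\Ua$, indexed by $\bs,\bb\in\{0,1\}^n$, and functions $v_\circ,\Xi\in L^2$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each coefficient of $u_\bb$ depends on at most one bit of $\bb$, and
\[
\bigl\|\cS_\bs(u_\bb)-v_\circ-(-1)^{\bs\cdot\bb}\,\Xi\bigr\|\le e^{-n/r}.
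\]
\item $\sum_jj^2\langle\Xi,e_j\rangle^2\le n^{-2}$. Moreover, $\|\Xi\|\ge\exp(-rn^{\sigma_*/\sigma})$ for $\gev$, and $\|\Xi\|\ge n^{1-\sigma_*\alpha-\alpha_0}$ for $\fin$.
\item For $\gev$, and for $\fin$ with $\alpha\ge a+2$, the operators $\cS_\bs$ satisfy the boundedness, stability, and accuracy requirements of \cite[Condition 4.1]{CSW}, with constants independent of $n$ and $\bs$.
\end{enumerate}
\end{proposition}

Only the symbol of $\A$ depends on $\bs$. One component of the system stores $\bb$ in Fourier modes whose decay rates are selected by $\bs$. A second acts as a clock. A third is held by the forcing at a Dirichlet kernel, which evaluates the nonlinearity at one point. The fourth accumulates the parity.

By (iii), the whole family lies in a single class of the kind studied in \cite[Section 4]{CSW}. That class has polynomial metric entropy and is learned by FNO empirical risk minimization from polynomially many noiseless samples. Least squares over a finite cover does the same with noisy labels. The obstruction in \eqref{eq:lower} is therefore purely computational.

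\section{Conclusions}
Spectral approximability in space and time makes dissipative solution operators learnable from few samples. The cost of learning them depends on a second spectral property, the decay of the Fourier transform of the nonlinearity in the state variable. The cost is polynomial below Gevrey order $a/d+1/2$, and one kernel method has the optimal exponent on both sides of this value.

Our lower bounds are worst-case statements over equations and input distributions. They do not cover scalar equations, a known symbol, or unrestricted algorithms that read noiseless labels to very high precision. The threshold may differ in those settings and when $\beta<d$. We have also not decided whether the cost is polynomial at $\sigma=\sigma_*$.

\appendix
\section{Background on Mild Solutions}\label{app:mild}
In the proofs of the upper bounds we fix $\bar\sigma\in(1,\sigma_*)$ and choose $\rho\in(0,1/2)$ so small that
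\[
p:=(a-\rho)/d>\bar\sigma-1/2.
\]
Let $X=C(\T^d)\cap H^\rho$, with norm $\|v\|_X=\|v\|_\infty+[v]$, where $[v]^2=\iint|v(x)-v(y)|^2|x-y|^{-d-2\rho}\,dx\,dy$. Let $X_T=C([0,T];X)$. If $h$ is bounded and Lipschitz with values in the $m$-linear maps, then telescoping the differences in $[\,\cdot\,]$ gives
\begin{equation}\label{eq:product}
\|h(v)[w_1,\dots,w_m]\|_X\le\bigl(\|h\|_\infty+\operatorname{Lip}(h)[v]\bigr)\prod_i\|w_i\|_X.
\end{equation}
By \eqref{eq:product} and Taylor's formula, $v\mapsto g(v)$ is locally Lipschitz on $X$, with linear growth, if $g\in W^{2,\infty}$. It is smooth on $X_T$ if all derivatives of $g$ are bounded. The mild form of \eqref{eq:pde} is
\begin{equation}\label{eq:mild}
u+\V g(u)=b,\qquad (\V v)(t)=\int_0^te^{-(t-t')\A}\cP\D_sv(t')\,dt',\qquad b(t)=e^{-t\A}\cP u_0+\int_0^te^{-t'\A}\cP f\,dt'.
\end{equation}

\begin{lemma}\label{lem:mild}
Assume Condition~\ref{cond}, $\|g\|_{W^{3,\infty}}\le r$, and $u_0\in\Ua$.
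\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{eq:mild} has a unique solution in $C([0,T];L^2)$. If $u'$ is the solution for data $u_0'$ and a bounded Lipschitz nonlinearity $g'$, then $\|u(T)-u'(T)\|\le r(\|u_0-u_0'\|+\|g-g'\|_\infty)$.
\item $\|u\|_{X_T}+\|u(T)\|_{H^{d/2}}\le r$.
\item $\V$ and $(I+\V Dg(u))^{-1}$ have norm at most $r$ on $X_T$, and $\|\partial b/\partial z_j\|_{X_T}\le rj^{-p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\|e^{-t\A}\cP\D_s\|_{L^2\to L^2}\le rt^{-s/\beta}$, Picard iteration, and the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry}.

Let $\gamma=(s+d/2-\rho)/\beta$. Then $0<\gamma<1$, because $s+d/2\le\beta$. For $0<t\le T$ we have $\sum_k\langle k\rangle^{2s-2\rho}e^{-2ct|k|^\beta}\le rt^{-2\gamma}$ and $\sup_k\langle k\rangle^{s+d/2-\rho}e^{-ct|k|^\beta}\le rt^{-\gamma}$. Using Cauchy--Schwarz for the supremum norm, we obtain
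\begin{equation}\label{eq:smoothing}
\|e^{-t\A}\cP\D_sv\|_X+\|e^{-t\A}\cP\D_sv\|_{H^{d/2}}\le rt^{-\gamma}\|v\|_{H^\rho}.
\end{equation}
The two terms of $b$ are bounded and continuous in $H^a$ and $H^\beta$, respectively, and both spaces embed in $X\cap H^{d/2}$. Picard iteration in $X_T$, linear growth, and the singular Gronwall inequality give $\|u\|_{X_T}\le r$. The $H^{d/2}$ bound then follows from \eqref{eq:mild} and \eqref{eq:smoothing}.

Iterating \eqref{eq:smoothing} gives $\|(\V Dg(u))^m\|\le r^m/\Gamma(1+m(1-\gamma))$, so the Neumann series converges. Finally, $\partial b/\partial z_j=U\langle k_j\rangle^{-a}e^{-t\A}\cP e_j$ contains only the frequencies $\pm k_j$. Its norm is therefore at most $r\langle k_j\rangle^{\rho-a}$.
\end{proof}

\section{Analysis of the Kernel Method}\label{app:kernel}
\subsection{The Feature Map}
Let $\omega_j(t)=2|t|+1/j$ and $\varpi_n=n!/(2\cdot5^n)$. For $x\in\R$, let $\iota_x(t)$ equal $\operatorname{sign}x$ for $t$ between $0$ and $x$, and $0$ otherwise. Then $\int\omega_j\iota_x\iota_{x'}\,dt=K_j(x,x')$. Hence $K(z,z')=\langle\phi(z),\phi(z')\rangle$ in $\mathcal H=\bigoplus_IL^2([-1,1]^I)$, where
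\[
\phi(z)_I(t)=\varpi_{|I|}^{1/2}\prod_{j\in I}\omega_j(t_j)^{1/2}\iota_{z_j}(t_j).
\]
For $|z|\le1$ we have $\sum_jK_j(z_j,z_j)\le1+\pi/\sqrt6<5/2$. Since $n!\sum_{|I|=n}\prod_{j\in I}x_j\le(\sum_jx_j)^n$ for $x_j\ge0$, it follows that $\|\phi(z)\|\le1$. The RKHS norm of a map $\Phi$ on the unit ball is the least Hilbert--Schmidt norm of an operator $W:\mathcal H\to L^2$ with $\Phi=W\phi$. We write $\partial_I=\prod_{j\in I}\partial/\partial z_j$.

\begin{lemma}\label{lem:embed}
Suppose that, for every $D$, the map $\tilde\cS$ is smooth on $\Pi_D\Ua$ and satisfies $\|\partial_I\tilde\cS\|\le\Gamma_{|I|}\prod_{j\in I}j^{-p}$ there for all $I\subseteq\{1,\dots,D\}$. Then
\[
\|\tilde\cS\|_K\le\sum_{n\ge0}r^{n+1}\,\Gamma_n\,(n!)^{-\bar\sigma}.
\]
\end{lemma}
\begin{proof}
Write $\Phi$ for $\tilde\cS$ in the coordinates $z$. The fundamental theorem of calculus, applied in each variable, gives
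\[
\Phi(z)=\sum_I\int\partial_I\Phi(t_I,0)\prod_{j\in I}\iota_{z_j}(t_j)\,dt_I,
\]
and only points with $|t_I|\le|z|\le1$ contribute. Thus $\Phi=W\phi$, where $W$ has integral kernel $\varpi_{|I|}^{-1/2}\mathbf 1_{|t_I|\le1}\,\partial_I\Phi(t_I,0)\prod_{j\in I}\omega_j(t_j)^{-1/2}$.

Put $q=2\bar\sigma-1\in(1,2p)$. Since $j^{-2p}\int_{-1}^1\omega_j^{-1}=j^{-2p}\log(1+2j)\le rj^{-q}$,
\[
\|W\|_{\rm HS}^2\le\sum_n\frac{r^{n+1}\Gamma_n^2}{n!}\sum_{|I|=n}\prod_{j\in I}j^{-q}.
\]
For any $x>0$, the inner sum is at most
\[
x^{-n}\prod_{j\ge1}(1+xj^{-q})\le x^{-n}\exp\int_0^\infty\log(1+xt^{-q})\,dt=x^{-n}e^{rx^{1/q}}.
\]
Choosing $x=n^q$ bounds it by $r^n(n!)^{-q}$. The claim follows because $1+q=2\bar\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}
\emph{Exact arithmetic.} Choose $W_*$ with $\|W_*\|_{\rm HS}\le B$ and $W_*\phi(z(u))=\Pi_M\tilde\cS(\Pi_Mu)$. By Lemma~\ref{lem:mild}(i) and (ii), truncating the input and the output of $\cS$ each cause an error of at most $rM^{-1/2}$. Therefore
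\[
\sup_{u\in\Ua}\|\cS(u)-W_*\phi(z(u))\|\le\delta':=\delta+rM^{-1/2}.
\]
Write $\phi_m=\phi(z(u^{(m)}))$ and $\Pi_MY^{(m)}=W_*\phi_m+b_m+\xi_m$, where $\|b_m\|\le\delta'$ and $\xi_m=\nu\Pi_M\xi^{(m)}$. We have $\hat\cS_m=W_m\phi$, where $W_0=0$ and
\[
W_m=W_{m-1}-\eta(d_m-b_m-\xi_m)\otimes\phi_m,\qquad d_m:=(W_{m-1}-W_*)\phi_m.
\]
Since $\|\phi_m\|\le1$ and $\eta\le1/3$,
\begin{align*}
\|W_m-W_*\|_{\rm HS}^2-\|W_{m-1}-W_*\|_{\rm HS}^2&\le-2\eta\langle d_m,d_m-b_m-\xi_m\rangle+\eta^2\|d_m-b_m-\xi_m\|^2\\
&\le-\tfrac\eta2\|d_m\|^2+3\eta\|b_m\|^2+2\eta\langle d_m,\xi_m\rangle+3\eta^2\|\xi_m\|^2.
\end{align*}
The noise $\xi_m$ is centered and independent of $d_m$, and $\E\|\xi_m\|^2\le2\nu^2$. Summing gives
\begin{equation}\label{eq:regret}
\frac1M\sum_{m=1}^M\E\|d_m\|^2\le\frac{2B^2}{\eta M}+6\delta'^2+12\eta\nu^2.
\end{equation}
As $u^{(m)}$ is independent of $W_{m-1}$, we have $\E\,\risk(\hat\cS_{m-1},\cS)\le2\E\|d_m\|^2+2\delta'^2$. Convexity of the risk proves the bound for $\hat\cS$.

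\emph{Finite precision.} From the rounded input, compute dyadic numbers $\tilde z_j$ with $|\tilde z_j|\le|z_j|$ and $|\tilde z_j-z_j|\le M^{-2}$, and use them in place of $z_j$. Then $\tilde z$ lies in the unit ball, and by Lemma~\ref{lem:mild}(i) only the constant in $\delta'$ changes. Rounding the labels adds a term of mean square at most $r/M$ to $b_m$, which the argument above allows. The recursions \eqref{eq:recursion} and \eqref{eq:sgd} can then be run exactly on rationals with polynomially many digits, and the output rounded.

\emph{FNO version.} An FNO with cutoff $N$ acts on values at $(2N+1)^d$ grid points. It can apply any ReLU network pointwise, supply $e_j(x)$ through a bias, and take grid averages with the multiplier $\mathbf 1_{k=0}$. For $N\ge|k_M|$ and $j\le M$, the grid average of $u\cdot e_j$ differs from $\langle u,e_j\rangle$ by an aliasing error of at most $rN^{-a}$. For $|z'|\le1$, the function $K(\cdot,z')$ is $3$-Lipschitz in each coordinate on all of $\R^M$, because $K_j(\cdot,z_j')$ is $3$-Lipschitz and at most $K_j(z_j',z_j')$. A polynomially large $N$ thus determines each value $K(z(u),z(u^{(m)}))$ to within $M^{-2}/2$.

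The computation of these values through \eqref{eq:recursion} uses polynomially many affine maps, maxima, minima, and products of polynomially bounded numbers. A ReLU network of size logarithmic in the range and the reciprocal accuracy approximates a product \cite[Proposition 3]{Yar}. Using accuracy $2^{-M^r}$ for each product, we obtain spatially constant channels $\tilde K_m\in[0,1]$ within $M^{-2}$ of the kernel values.

The grid function $\max\{0,\tilde K_m-1+\mathbf 1_{x=0}\}$ has all its Fourier coefficients equal to $(2N+1)^{-d}\tilde K_m$. A final multiplier with columns $(2N+1)^d(1-m/M)\hat q_m(k)$ therefore produces $\Psi(u)=\sum_m(1-m/M)\tilde K_mq_m$; the last activation is bypassed using $x=x_+-(-x)_+$. Hence $\|\Psi(u)-\hat\cS(u)\|\le M^{-2}\sum_m\|q_m\|$. Applying \eqref{eq:regret} with $\tilde\cS=0$ gives $\sum_m\E\|q_m\|^2\le rM$, so the mean square of this difference is at most $rM^{-2}$. \qed

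\section{Supplementary Materials Section~\ref{sec:sub}}\label{app:sub}
\begin{lemma}\label{lem:gevrey}
If $\cS\in\gev$, then $\|\partial_I\cS\|\le r^{|I|+1}(|I|!)^\sigma\prod_{j\in I}j^{-p}$ on $\Pi_D\Ua$, uniformly in $D$.
\end{lemma}
\begin{proof}
The case $I=\emptyset$ is Lemma~\ref{lem:mild}(ii). By Lemma~\ref{lem:mild}(iii) and the implicit function theorem, $u\in X_T$ depends smoothly on $z$, and $\|\partial_ju\|_{X_T}\le r_1j^{-p}$. Since $b$ is affine in $z$, differentiating \eqref{eq:mild} gives, for $|I|\ge2$,
\[
(I+\V Dg(u))\,\partial_Iu=-\V\sum_{\pi}D^{|\pi|}g(u)[\partial_Ju:J\in\pi],
\]
where $\pi$ runs over the partitions of the index set into at least two blocks. By \eqref{eq:product} and $(m+1)!\le2^mm!$,
\[
\|\partial_Iu\|_{X_T}\le\sum_\pi r_2^{|\pi|}(|\pi|!)^\sigma\prod_{J\in\pi}\|\partial_Ju\|_{X_T}.
\]
Define $\tau_1=r_1$ and $\tau_n=\sum_\pi r_2^{|\pi|}|\pi|!\prod_{J\in\pi}\tau_{|J|}$, summing over such partitions of $\{1,\dots,n\}$. A multinomial coefficient with $m$ positive parts is at least $m!$, so $|\pi|!\prod_J|J|!\le n!$. Induction now gives
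\[
\|\partial_Iu\|_{X_T}\le(n!)^{\sigma-1}\tau_n\prod_{j\in I}j^{-p},\qquad n=|I|.
\]
The series $\tau(x)=\sum_{n\ge1}\tau_nx^n/n!$ is the unique formal solution without constant term of $\tau=r_1x+\sum_{m\ge2}(r_2\tau)^m$. It converges near $0$ by the analytic implicit function theorem. Hence $\tau_n\le r^nn!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subapprox}]
Take $\bar\sigma\in(\sigma,\sigma_*)$. Lemmas~\ref{lem:embed} and~\ref{lem:gevrey} give $\|\cS\|_K\le\sum_nr^{n+1}(n!)^{\sigma-\bar\sigma}<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Fix $\sigma\in(1,\sigma_*)$. There is a cutoff of Gevrey order $\sigma$, compactly supported in $O$, that equals one on the given compact set \cite[Section 1.4]{Hor}. Multiplying $g$ by it yields an operator in $\gev$, for a suitable $C_{\mathcal G}$. By uniqueness, this operator agrees with $\cS$ on $\operatorname{supp}\mu$, so Theorem~\ref{thm:sublearn} applies.

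The three named equations have polynomial $g$ and $(\beta,s)=(2,1)$, $(2,0)$, and $(4,2)$. On $\T^2$, data bounded in $H^1$ give solutions bounded in $H^1$ on $[0,T]$, by the enstrophy or energy inequality \cite[Chapter III]{Temam}. By Sobolev embedding, $g(u(t))$ is then bounded in $W^{1,3/2}\subset H^\rho$. Now \eqref{eq:mild} and \eqref{eq:smoothing} bound $u$ in $L^\infty$.
\end{proof}

\section{Supplementary Materials Section~\ref{sec:super}}
\subsection{Proof of Approximation Bound}\label{app:superapprox}
Let $g_0,\dots,g_L$ be bounded real nonlinearities such that the Fourier transform of $g_\ell$ is supported in the ball of radius $\Omega_\ell$. Assume that $\|g_0\|_{W^{3,\infty}}\le r$ and $\|g_\ell\|_{W^{1,\infty}}\le\epsilon_\ell$ for $\ell\ge1$. Let $\cS^\theta$ be the solution operator with nonlinearity $\sum_\ell\theta^\ell g_\ell$, and define
\[
\tilde\cS:=\sum_{m=0}^L\frac1{m!}\,\partial_\theta^m\cS^\theta\big|_{\theta=0}.
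\]
For a small constant $r_0\in(0,1)$, fixed in the next proof, call $(\varrho,R)$ \emph{admissible} if
\[
0<\varrho\le\min\{r_0,\Omega_0^{-1}\},\qquad\sum_{\ell=1}^LR^\ell\epsilon_\ell\,e^{2\Omega_\ell\varrho}\le r_0\varrho.
\]

\begin{lemma}\label{lem:expand}
If some pair $(\varrho,3)$ is admissible, then $\sup_{\Ua}\|\cS^1-\tilde\cS\|\le3^{-L}$. If $(\varrho,R)$ is admissible and $0<R\le1$, then
\[
\|\tilde\cS\|_K\le r(L+1)R^{-L}\exp\bigl(r\varrho^{-1/(\bar\sigma-1)}\bigr).
\]
\end{lemma}
\begin{proof}
Fix $u_0\in\Ua$ and an admissible pair. Let $u^0$ be the solution for $\theta=0$, and replace $b$ by $b+b'$. Then $u^0+w$ solves the equation with parameter $\theta$ if and only if
\begin{equation}\label{eq:fixed}
w=(I+\V Dg_0(u^0))^{-1}\Bigl[b'-\V\bigl(g_0(u^0+w)-g_0(u^0)-Dg_0(u^0)w\bigr)-\V\sum_{\ell\ge1}\theta^\ell g_\ell(u^0+w)\Bigr].
\end{equation}
The $g_\ell$ are entire, so we may take $w$, $b'$, and $\theta$ complex. Bernstein's inequality states that $\|D^mh\|_\infty\le\Omega^m\|h\|_\infty$ when $h$ has bandwidth $\Omega$. Complexifying an $m$-linear map increases its norm by a factor of at most $2^m$. Thus \eqref{eq:product} gives, for $\|w\|_{X_T}\le\varrho$,
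\[
\|D^mg_\ell(u^0)[w^m]\|_{X_T}\le r\epsilon_\ell(2\Omega_\ell\varrho)^m\quad(\ell\ge1),\qquad\|D^mg_0(u^0)[w^m]\|_{X_T}\le r\Omega_0^{m-2}(2\varrho)^m\quad(m\ge2).
\]
Sum the Taylor series. For $\|w\|_{X_T}\le\varrho$, $\|b'\|_{X_T}\le r_0\varrho$, and $|\theta|\le R$, the right side of \eqref{eq:fixed} is holomorphic and has norm at most $r(r_0\varrho+\varrho^2)$. We choose $r_0$ so that this is at most $\varrho/4$. By Cauchy's estimate, the right side is then a $\frac12$-contraction of the ball $\|w\|_{X_T}\le\varrho/2$. Its fixed point is holomorphic in $(b',\theta)$. For real parameters it is real and, by uniqueness, gives the mild solution.

If $R=3$, the $m$th Taylor coefficient of $\theta\mapsto\cS^\theta(u_0)$ has norm at most $3^{-m}$ for $m\ge1$. This proves the first claim.

For the second, let $|I|=n\ge1$. By Lemma~\ref{lem:mild}(iii), perturbing each $z_j$, $j\in I$, within a complex disc of radius $\varrho j^p/(rn)$ keeps $\|b'\|_{X_T}\le r_0\varrho$. Cauchy's estimate in these variables and in $\theta$ gives
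\[
\|\partial_I\tilde\cS\|\le r(L+1)R^{-L}(rn/\varrho)^n\prod_{j\in I}j^{-p},
\]
and likewise $\|\tilde\cS\|\le r(L+1)R^{-L}$. Apply Lemma~\ref{lem:embed}, using $n^n\le e^nn!$ and $\sum_nx^n(n!)^{1-\bar\sigma}\le2\exp(rx^{1/(\bar\sigma-1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:superapprox}]
Let $\varphi$ be a real Schwartz function on $\R^{d_*}$ whose Fourier transform equals one for $|\omega|\le1/2$ and vanishes for $|\omega|\ge1$. Put $g^{[\Omega]}=\Omega^{d_*}\varphi(\Omega\,\cdot)*g$. The function $h=g-g^{[\Omega]}$ satisfies $h^{[\Omega/4]}=0$, so $\|h\|_\infty=\|h-h^{[\Omega/4]}\|_\infty\le r\Omega^{-1}\|Dh\|_\infty$. The same holds for the derivatives of $h$, and iteration gives
\begin{equation}\label{eq:jackson}
\|g-g^{[\Omega]}\|_\infty\le r(r/\Omega)^m\|D^mg\|_\infty.
\end{equation}
This applies to $Dg$ as well. We take $g_0=g^{[\Omega_0]}$ and $g_\ell=g^{[\Omega_\ell]}-g^{[\Omega_{\ell-1}]}$, and let $L$ be large.

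\emph{Gevrey nonlinearities.} Choosing $m$ to be a small multiple of $\Omega^{1/\sigma}$ in \eqref{eq:jackson} gives $\|g-g^{[\Omega]}\|_{W^{1,\infty}}\le r\exp(-\Omega^{1/\sigma}/r)$. Let $\Lambda=(\log L)^2$ and $\Omega_\ell=(\Lambda(\ell+1))^\sigma$. For $1\le\ell\le L$ we may take $\epsilon_\ell=re^{-\Lambda\ell/r}$, and $\Omega_\ell\le(2\Lambda)^\sigma L^{\sigma-1}\ell$. Since $e^{-\Lambda/r}$ decays faster than any power of $L$, the pair $(L^{-\sigma},3)$ is admissible. So is the pair
\[
\varrho=L^{\sigma/\bar\sigma-\sigma},\qquad R=\exp\bigl(-2(2\Lambda)^\sigma L^{\sigma-1}\varrho\bigr),
\]
for which $L^\sigma\varrho=\varrho^{-1/(\bar\sigma-1)}=L^{\sigma/\bar\sigma}$. Lemmas~\ref{lem:mild}(i) and~\ref{lem:expand} yield
\[
\sup_{\Ua}\|\cS-\tilde\cS\|\le re^{-L},\qquad\log\|\tilde\cS\|_K\le r\Lambda^\sigma L^{\sigma/\bar\sigma}.
\]

\emph{Finitely smooth nonlinearities.} By the assumption on $\alpha$, we have $(\alpha-1)(1-1/\bar\sigma)>1$ for $\bar\sigma$ close to $\sigma_*$. Let $\Omega=e^{L/\alpha}$, $\Omega_0=\Omega^{1-1/\bar\sigma}$, and $\Omega_\ell=\Omega$ for $\ell\ge1$. By \eqref{eq:jackson} we may take $\epsilon_1=r\Omega_0^{1-\alpha}=o(\Omega^{-1})$, and $\epsilon_\ell=0$ for $\ell\ge2$. The pairs $(\Omega^{-1},3)$ and $(\Omega_0^{-1},e^{-2\Omega/\Omega_0})$ are admissible, so
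\[
\sup_{\Ua}\|\cS-\tilde\cS\|\le re^{-L},\qquad\log\|\tilde\cS\|_K\le rLe^{L/(\alpha\bar\sigma)}.
\]
In both cases take $L=\lceil\log(r/\delta)\rceil$. The theorem follows because $\bar\sigma$ can be taken arbitrarily close to $\sigma_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
We use four components $v_1,\dots,v_4$. Any further components have zero data, forcing, and nonlinearity. The projection $\cP$ removes the mean. Set $\sigma'=\sigma/\sigma_*$ for $\gev$ and $\sigma'=2$ for $\fin$, so that $\sigma'>1$.

\emph{Step 1: The symbol.} For a suitable $\kappa\asymp n^{1/d}$, the shell $\kappa\le|k|\le c^{-1/(2\beta)}\kappa$ contains lattice points $l_1,\dots,l_n,l_1',\dots,l_n'$, no two equal or opposite. Let $\lambda=\kappa^\beta$. On this shell, $c|k|^\beta\le\sqrt c\,\lambda<\lambda\le|k|^\beta$. Since $\beta\ge d$, we have $\lambda\ge n/r$.

Take $\A$ diagonal, with entries $|k|^\beta$ except as follows. For $v_1$, the entry at $\pm l_i$ is $\sqrt c\,\lambda$ if $\bs_i=1$ and $\lambda$ if $\bs_i=0$, and the entry at $\pm l_i'$ is $\lambda$. For $v_2$, the entry at each $\pm l_i$ is $\lambda$. Set
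\[
v_1(0,x)=\frac hn\sum_{i=1}^n\bb_i\bigl(\cos(l_i\cdot x)-\cos(l_i'\cdot x)\bigr),\qquad v_2(0,x)=\frac hn\sum_{i=1}^n\cos(l_i\cdot x).
\]
Their $H^a$ norms are at most $rhn^{\sigma_*-1}$, hence at most $U/2$ for $h=n^{1-\sigma_*}/r'$. These two components will evolve linearly and without forcing. With $V_i=v_i/h$, we have $|V_1|\le2e^{-\sqrt c\lambda t}$, $|V_2|\le e^{-\lambda t}$, and
\begin{equation}\label{eq:origin}
V_2(t,0)=e^{-\lambda t},\qquad V_1(t,0)=\frac{\bs\cdot\bb}{n}\Bigl(V_2(t,0)^{\sqrt c}-V_2(t,0)\Bigr)\in[0,1].
\end{equation}

\emph{Step 2: The parity gate.} Fix cutoffs $0\le\chi_1,\chi_2\le1$ of Gevrey order $\sigma'$. Let $\chi_1$ equal one on $[-1,1]$ and be supported in $[-2,2]$, and let $\chi_2\not\equiv0$ be supported in $[1/4,3/4]$. Define
\[
\psi(y_1,y_2)=\chi_1(y_1)\chi_2(y_2)\cos\frac{\pi ny_1}{y_2^{\sqrt c}-y_2},\qquad H(t,x)=\psi(V_1(t,x),V_2(t,x)).
\]
By \eqref{eq:origin},
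\begin{equation}\label{eq:gate}
H(t,0)=(-1)^{\bs\cdot\bb}\chi_2(e^{-\lambda t}).
\end{equation}
Also, $H(t,\cdot)=0$ for $t\ge T/2$ when $n$ is large.

The cosine factor is holomorphic in a fixed complex neighborhood of $[-2,2]\times[1/4,3/4]$, and is at most $e^{rn\varrho}$ at distance $\varrho$ from this set. Cauchy's estimate with $\varrho=m/(r(m+n))$ bounds its $m$th derivative by $(r(m+n))^m$. By Leibniz's rule,
\begin{equation}\label{eq:psi}
\|D^m\psi\|_\infty\le r^{m+1}(n+m^{\sigma'})^m.
\end{equation}
Taking $m=0$ and $m=n$ gives $|\hat\psi(\omega)|\le r\min\{1,(rn^{\sigma'}/|\omega|)^n\}$. In the Fourier inversion formula for $\psi$, discard the frequencies $|\omega|>r'n^{\sigma'}$, and replace the remaining exponentials by their Taylor polynomials of degree a large multiple of $n^{\sigma'}$. This gives a polynomial of degree at most $rn^{\sigma'}$ within $e^{-n}$ of $\psi$ on $[-2,2]^2$.

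The functions $V_1,V_2$ are trigonometric polynomials of degree at most $r\kappa$. Hence there is an integer $J\asymp n^{\sigma'}\kappa$, independent of $\bs$ and $\bb$, such that each $H(t,\cdot)$ is uniformly within $e^{-n}$ of a trigonometric polynomial with frequencies $|k|_\infty\le J/2$.

\emph{Step 3: The forcing and the nonlinearity.} Let $\mathsf D(x)=\sum_{|k|_\infty\le J}e^{ik\cdot x}$ and $\zeta=J^{-a-\beta-d}/r'$. Set $v_3(0)=\zeta(\mathsf D-1)$ and $v_4(0)=0$. Force only the third equation, by $f_3=(-\Delta)^{\beta/2}v_3(0)$, so that $v_3$ is stationary. For large $r'$,
\[
\|v_3\|_{H^a}\le U/2,\qquad\|v_3\|_\infty\le1,\qquad\|f\|_{H^a}+\sum_k|\hat f(k)|\le F.
\]
This defines $u_\bb\in\Ua$. Take $\D_s$ of order zero, and let $g$ have one nonzero component, so that the only nonlinear equation is
\[
\partial_tv_4+(-\Delta)^{\beta/2}v_4=\epsilon\,\cP\,G(v_1,v_2,v_3),\qquad G(y)=\chi_1(y_3)(y_3+\zeta)\,\psi(y_1/h,y_2/h).
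\]
By \eqref{eq:psi} and Leibniz's rule, $\|D^mG\|_\infty\le r^{m+1}(n^{\sigma_*}+n^{\sigma_*-1}m^{\sigma'})^m$. The operator therefore lies in $\fin$ for $\epsilon=n^{-\sigma_*\alpha}/r$.

In the Gevrey case $\sigma'\sigma_*=\sigma$, so Young's inequality gives
\[
r\bigl(n^{\sigma_*}+n^{\sigma_*-1}m^{\sigma'}\bigr)\le C_{\mathcal G}\max\{r'n^{\sigma_*},(m/e)^\sigma\}.
\]
Since $(m/e)^m\le m!$ and $x^m\le(m!)^\sigma\exp(\sigma x^{1/\sigma})$, we get $\|D^mG\|_\infty\le\exp(rn^{\sigma_*/\sigma})\,C_{\mathcal G}^m(m!)^\sigma$. The operator therefore lies in $\gev$ for $\epsilon=\exp(-rn^{\sigma_*/\sigma})$.

\emph{Step 4: The output.} Let $v_\circ=(0,0,v_3(0),0)$. Let $\Xi$ have only a fourth component, with mean zero and
\[
\hat\Xi(k)=\epsilon\zeta\int_0^{T/2}e^{-(T-t)|k|^\beta}\chi_2(e^{-\lambda t})\,dt,\qquad k\ne0.
\]
Along the solution, $G=\zeta\mathsf DH$. Thus, for $k\ne0$,
\[
\hat v_4(T,k)=\epsilon\zeta\int_0^{T/2}e^{-(T-t)|k|^\beta}\,\widehat{\mathsf DH}(t,k)\,dt.
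\]
If $H_0$ is a trigonometric polynomial with frequencies in $|k|_\infty\le J/2$, then $\widehat{\mathsf DH_0}(k)=H_0(0)$ for every such $k$. By Step 2, $|\widehat{\mathsf DH}(t,k)-H(t,0)|\le rJ^{d/2}e^{-n}$ for these $k$. For all other $k$, the difference is at most $rJ^{d/2}$. It is then multiplied by at most $e^{-T|k|^\beta/2}$, with $|k|>J/2\ge n$. Summing and using \eqref{eq:gate}, we find that $v_4(T)$ is within $e^{-n/r}$ of $(-1)^{\bs\cdot\bb}\Xi$. Since $\lambda\ge n/r$, the same bound holds for $\|v_1(T)\|$ and $\|v_2(T)\|$. This proves (i).

The first bound in (ii) follows from $|\hat\Xi(k)|\le T\zeta e^{-T|k|^\beta/2}$ and $\zeta=o(n^{-1})$. A mode with $|k|=1$ gives $\|\Xi\|\ge\epsilon\zeta/(r\lambda)$. Here $\lambda/\zeta$ is polynomial in $n$, and it is at most $rn^{3(a+\beta+d)+\beta}=o(n^{\alpha_0-1})$ when $\sigma'=2$. This proves (ii).

\emph{Step 5: The spectral method.} Let $\mathcal N(v)=f-\D_sg(v)$. The scheme of \cite{CSW} without stabilization is
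\[
u^{j+1}=\mathcal R\bigl(u^j+\tau\mathcal N(u^j)\bigr),\qquad\mathcal R=(I+\tau\A)^{-1}\cP_N,\qquad u^0=\mathcal I_Nu_0,
\]
where $\cP_N$ keeps the modes $0<|k|_\infty\le N$ and $\mathcal I_N$ is trigonometric interpolation. We must show, for all $u_0\in\Ua$, that the solution and the iterates are bounded in $L^2$, and that $\|u^j-u(T)\|\le r(N^{-a}+\tau)$ when $j\tau=T$. The bounds follow from Lemma~\ref{lem:mild}, $\|\mathcal R\|\le(1+c\tau)^{-1}$, and $\|\mathcal N(v)\|\le r$.

For accuracy, note that $\|u(t)\|_\infty\le r$, and that $g$ is smooth with derivatives bounded uniformly in $n$ up to order $\lfloor a\rfloor+2$. The Moser composition estimate \cite[Section 2.8]{BCD} gives $\|\mathcal N(u(t))\|_{H^a}\le r(1+\|u(t)\|_{H^a})$. By Gronwall's inequality, both $H^a$ norms are at most $r$. Put $\gamma=\min\{a/\beta,1/2\}$. From $\|\A e^{-t\A}v\|\le rt^{\gamma-1}\|v\|_{H^a}$ and \eqref{eq:mild}, we get $\int_0^T\|\partial_tu\|\,dt\le r$.

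For $x\ge0$, $j\ge1$, and $j-1\le t\le j$, we have
\[
0\le(1+x)^{-j}-e^{-jx}\le\min\bigl\{1,\tfrac j2x^2(1+x)^{-j}\bigr\},\qquad0\le e^{-tx}-e^{-jx}\le\min\{x,j^{-1}\}.
\]
Both differences are at most $r\min\{x,j^{-1}\}\le rx^\gamma j^{\gamma-1}$. With $t_j=j\tau$, it follows that
\[
\|(\mathcal R^j-e^{-t\A}\cP)v\|\le r\bigl(\tau t_j^{\gamma-1}+N^{-a}\bigr)\|v\|_{H^a},\qquad t_{j-1}\le t\le t_j.
\]
Subtract \eqref{eq:mild} from $u^j=\mathcal R^ju^0+\tau\sum_{i<j}\mathcal R^{j-i}\mathcal N(u^i)$. Use the last two estimates, the bound $\|u_0-\mathcal I_Nu_0\|\le rN^{-a}$, and the fact that $\mathcal N$ is bounded and Lipschitz on $L^2$. The errors $E_j=\|u^j-u(t_j)\|$ then satisfy
\[
E_j\le r\bigl(\tau t_j^{\gamma-1}+\tau+N^{-a}\bigr)+r\tau\sum_{1\le i<j}E_i.
\]
Since $\tau\sum_{t_i\le T}t_i^{\gamma-1}\le r$, the discrete Gronwall inequality gives $E_j\le r(\tau+N^{-a})$ at $t_j=T$. This proves (iii). \qed

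\subsection{Proof of Learning Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For \eqref{eq:upper}, apply Theorem~\ref{thm:superapprox} with $\delta=\eps/r$, and let $B$ be the resulting bound on $\|\tilde\cS\|_K$. By Proposition~\ref{prop:oracle}, $M=\lceil r(1+B^2)^2\eps^{-4}\rceil$ samples suffice, at cost $M^r$.

For $\sigma=\sigma_*$, the Gevrey bound in \eqref{eq:lower} follows from Remark~\ref{rem:twopoint}. In the other cases we use Proposition~\ref{prop:hard}, with $\mu$ the law of $u_\bb$ for uniform $\bb$. Let $\eps_n=\|\Xi\|/(20\sqrt n)$ and $\theta<1$. Suppose that a learner of cost $Q\le2^{n^\theta}$ has expected risk at most $\eps_n^2$. We use it to solve LPN.

\emph{Simulating the data.} Subtract $v_\circ$ from a label and multiply its $j$th coefficient by $j/\nu$, for $j\le Q$. By (i), the law of the resulting vector given $\bb$ is within total variation distance $rQe^{-n/r}$ of $N((-1)^{\bs\cdot\bb}\bar\Xi,I_Q)$, where $\bar\Xi_j=j\langle\Xi,e_j\rangle/\nu$. By (ii), $|\bar\Xi|\le r/n$. Let $\mathfrak m$ be the density of $\frac12N(\bar\Xi,I_Q)+\frac12N(-\bar\Xi,I_Q)$. Then $N(\pm\bar\Xi,I_Q)$ has density $\mathfrak m(x)(1\pm\tanh\langle\bar\Xi,x\rangle)$.

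Given an LPN sample $(\bb,y)$, draw $Z\sim\mathfrak m$. Return $Z$ with probability $\frac12+y\tanh\langle\bar\Xi,Z\rangle$, clipped to $[0,1]$, and return $-Z$ otherwise. On the set $|\langle\bar\Xi,x\rangle|\le1/2$ there is no clipping, and the output has density $\mathfrak m(x)(1+2y\tanh\langle\bar\Xi,x\rangle)$. Since $\E[y\mid\bb]=\frac12(-1)^{\bs\cdot\bb}$, averaging over $y$ gives the required Gaussian density on this set. The complement has Gaussian measure at most $e^{-n}$ for large $n$.

We can thus simulate $Q$ training pairs to within total variation distance $rQ^2e^{-n/r}=o(1)$. The first $Q$ coefficients of $v_\circ$ and $\Xi$, and the two possible values of each coefficient of $u_\bb$, do not depend on $\bs$ and are stored in the circuit. Working with $\operatorname{poly}(Q,n)$ digits changes the law of the rounded data by a further $o(1)$.

\emph{Recovering the secret.} For true data and a uniform test point $\bb$, Markov's inequality shows that the prediction error exceeds $\|\Xi\|/2$ with probability at most $1/(100n)$. Otherwise, (i) and (ii) give
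\[
(-1)^{\bs\cdot\bb}\bigl\langle\hat\cS(u_\bb)-v_\circ,\Xi\bigr\rangle\ge\|\Xi\|^2/4,
\]
which reveals the parity. Run the learner at $\bb$ and at its $n$ neighbors in the hypercube, each of which is uniformly distributed. With probability at least $0.98-o(1)$, all $n+1$ parities are correct, and they determine $\bs$. The circuit has size $\operatorname{poly}(Q,n)$, which contradicts Assumption~\ref{ass:lpn} for large $n$.

Hence $Q(\eps,\mathsf S)>2^{n^\theta}$ whenever $n$ is large and $\eps\le\eps_n$. By (ii), we can take $n\asymp(\log\eps^{-1})^{\sigma/\sigma_*}$ for $\gev$, and $n\asymp\eps^{-1/(\sigma_*\alpha+\alpha_0-1/2)}$ for $\fin$. Taking $\theta$ close to one proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{Upper bounds.} As in the proof of Proposition~\ref{prop:oracle}, Theorems~\ref{thm:subapprox} and~\ref{thm:superapprox} provide $D\asymp\eps^{-2}$ and $W_*:\mathcal H\to\Pi_DL^2$ such that $W_*\phi$ is uniformly within $\eps/3$ of $\cS$. Here $\|W_*\|_{\rm HS}\le B$, where $B\ge1$ is the bound given by those theorems.

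The operator $\E_\mu[\phi\otimes\phi]$ has trace at most one. It therefore has at most $(3B/\eps)^2$ eigenpairs $(\lambda_i,w_i)$ with $\lambda_i\ge(\eps/3B)^2$. The corresponding functions $\psi_i=\lambda_i^{-1/2}\langle w_i,\phi\rangle$ are orthonormal in $L^2(\mu)$ and bounded by $3B/\eps$. Discarding the other eigenvectors changes $W_*\phi$ by at most $\eps/3$ in $L^2(\mu)$. Thus $\cS$ is within $2\eps/3$ of its orthogonal projection onto the span of the $\psi_ie_j$, $j\le D$.

The coefficients of this projection are $\E[\psi_i(u)\langle Y,e_j\rangle]$. Clipping $\langle Y,e_j\rangle$ at level $R$ changes each by at most $rB/(\eps R)$. After rescaling, the clipped integrand is a query that is $1$-Lipschitz in $Y$. Taking $R$ and $Q$ polynomial in $B/\eps$ recovers the projection to within $\eps/3$.

\emph{Lower bounds.} For $\sigma=\sigma_*$, use the two equations in Remark~\ref{rem:twopoint}, with mass $1/(2Q)$ on the nonzero input. Every query can be answered identically for both, so $Q\ge\eps^{-2}/r$.

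In the other cases use Proposition~\ref{prop:hard}, with $\mu$ as in the previous proof. Replacing $\cS_\bs(u_\bb)$ by $v_\circ+(-1)^{\bs\cdot\bb}\Xi$ changes the expectation of a query by at most $rQe^{-n/r}$. This follows from the total variation bound if $\nu>0$, and from the Lipschitz condition if $\nu=0$. The change is at most $1/(2Q)$ when $Q\le e^{n/r'}$ and $r'$ is large. After the replacement, the expectation has the form
\[
\E\,h_0(\bb)+\E\bigl[(-1)^{\bs\cdot\bb}h_1(\bb)\bigr],
\]
where $h_0,h_1$ do not depend on $\bs$ and $|h_1|\le1$. By Parseval's identity on $\{0,1\}^n$, the second term exceeds $1/(2Q)$ in absolute value for at most $4Q^2$ secrets.

Fix the learner's randomness and answer each query by $\E\,h_0$. These answers are valid for all but $4Q^3$ secrets, and they lead to a single predictor. By (i), distinct operators $\cS_\bs$ are more than $\|\Xi\|$ apart in $L^2(\mu)$, so this predictor is within $\|\Xi\|/2$ of at most one of them. Averaging over $\bs$ and the learner's randomness shows that, for some $\bs$ and some valid answers, the expected risk is at least $\|\Xi\|^2/8>\eps_n^2$. Thus $Q(\eps_n,\mathsf S)>e^{n/r'}$, and \eqref{eq:lower} follows as before.
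\end{proof}

\end{document}
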